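# Sparse Variable Metric Methods with Polynomial Oracle Complexity for Convex Minimization

Claude

*Autonomous unpublished manuscript*

ABSTRACT: Sparse quasi-Newton methods rest on the hope that a metric with the sparsity pattern $F$ of the Hessian is enough to overcome ill-conditioning. We prove a global, worst-case form of this statement for convex functions of $n$ variables and every pattern. For a strongly convex function with Lipschitz gradient and Hessian, and known constants, we give a randomized method that stores $O(|F|)$ real numbers. From any starting point, it halves the gradient norm in an expected $O(n^2\Lambda^{10})$ gradient evaluations, where $\Lambda$ is logarithmic in the dimension, the condition number and the remaining data. Up to logarithmic factors, this is the count of the ellipsoid method, which stores a dense matrix. For Lipschitz convex functions, possibly nonsmooth, we show that a rank-one update followed by maximum-determinant completion gives a deterministic method needing $n^5$ evaluations, up to factors polylogarithmic in the dimension and the relative accuracy. Both results assume exact arithmetic, and the second assumes exact completions.

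KEYWORDS: Convex optimization, Matrix completion, Oracle complexity, Sparsity, Storage, Variable metric methods.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in R^n} f(x), \tag{1}$$

in which $f$ is convex and is accessible only through first-order evaluations. We are given a symmetric set $F$ of index pairs, containing the diagonal, such that

$$f(x+ae_i+be_j)-f(x+ae_i)-f(x+be_j)+f(x)=0,\qquad (i,j)\notin F, \tag{2}$$

for all $x\in R^n$ and $a,b\in R$. For a twice continuously differentiable function, (2) says that the Hessian vanishes outside $F$.

A variable metric method copes with ill-conditioning by learning a positive definite matrix $B$ and moving along directions $-B^{-1}g$, where $g$ is a gradient. Sparse updates try to retain this ability while storing only about $|F|$ numbers. Toint (1977) and Fletcher (1995) imposed the pattern together with the secant condition. Yamashita (2008) introduced the MCQN method, which follows an ordinary update by a maximum-determinant completion. Cheng, Dai and Diao (2012) reversed these two operations and reported smaller iteration counts on several large problems.

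The theory of the completion methods is mainly local (Yamashita, 2008; Cheng *et al.*, 2012; Dai and Yamashita, 2014), with a global result for two variables (Dai and Yamashita, 2011). It leaves their underlying question open. *Is storage proportional to $|F|$ enough to minimize a convex function, from any starting point, at a cost that is essentially independent of its conditioning?*

With dense storage this can be done. Up to logarithmic factors, the ellipsoid method (Yudin and Nemirovski, 1976; Shor, 1977) needs $n^2$ evaluations and the method of Vaidya (1996) needs $n$. Both store on the order of $n^2$ numbers even if the Hessian is sparse, because they accumulate gradients, which are dense. Accelerated gradient methods and regularized Newton methods can work with little storage, but their global bounds contain a power of the condition number or of a scaled Lipschitz constant of the Hessian (Nesterov, 2004; Nesterov and Polyak, 2006). Such powers also appear in the global bounds for dense BFGS (Jin *et al.*, 2024; Rodomanov, 2024).

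For general convex functions, saving storage has a price. The recursive method of Blanchard *et al.* (2023) reaches relative accuracy $\varepsilon$ with about $n^2/p$ numbers, but its bound is $(C(n/p)\ln(1/\varepsilon))^p$ evaluations. Lower bounds for restricted memory, measured in bits, were proved by Marsden *et al.* (2022) and Menart *et al.* (2026). For the related feasibility problem, Blanchard (2024) showed that deterministic methods with subquadratic memory need a number of queries that grows as a power of $1/\varepsilon$.

We answer the question affirmatively for every pattern. Throughout, arithmetic is exact and storage is counted in real numbers.

(i) Let $f$ be strongly convex with Lipschitz gradient and Hessian, with known constants. A randomized method with $O(|F|)$ storage halves the gradient norm in an expected $O(n^2\Lambda^{10})$ gradient evaluations, where $\Lambda$ is the logarithm defined in (4). The pattern need not be chordal, and no fill-in has to be stored (Theorem 3.2).

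(ii) Let $f$ be only convex and Lipschitz, with known bounds on its Lipschitz constant and on the norm of a minimizer. A deterministic completion method needs $n^5$ evaluations, up to polylogarithmic factors. It stores $O(|F|)$ numbers outside the completions, which are assumed exact and have a closed form when $F$ is chordal (Theorem 4.1).

We know of no earlier method that, for general sparse patterns, combines $O(|F|)$ storage with an evaluation count polynomial in $n$ and in the logarithms of the other parameters.

The method behind (i) replaces the dense correction $gg^T$ of the ellipsoid method by a normalized Hessian, taken at a random point and obtained from gradient differences. Adding sampled curvature to the inverse covariance of a Gaussian is an established idea in variational inference (Opper and Archambeau, 2009; Khan *et al.*, 2017). Lattimore and György (2023) use it in bandit optimization, together with a martingale bound on the distance to the minimizer, as we do. Our main difficulty is that the curvature may be concentrated on extremely thin sets, which Gaussian samples miss. We locate these sets by a random bisection, and we show that a gradient step drawn from the same distribution compensates for the change of metric.

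Section 2 describes this method and Section 3 analyzes it. Section 4 treats nonsmooth functions, and Section 5 discusses the limits of the results.

## 2. The new sparse variable metric method

We write $\|\cdot\|$ for the two-norm and $\|v\|_B=(v^TBv)^{1/2}$. Sections 2 and 3 use the following assumption.

**Assumption 2.1** The function $f$ is twice continuously differentiable and satisfies (2). There are known positive constants $\mu$, $L_1$, $L_2$ such that, for all $x,x'\in R^n$,

$$\mu I\preceq\nabla^2f(x)\preceq L_1I,\qquad \|\nabla^2f(x)-\nabla^2f(x')\|\le L_2\|x-x'\|. \tag{3}$$

Let $x_*$ be the minimizer and $x_0$ the starting point, and put

$$\kappa=L_1/\mu,\qquad \Lambda=\ln\left(2+n\kappa+L_2\|\nabla f(x_0)\|/\mu^2\right). \tag{4}$$

The parameters of the method, which have not been optimized, are

$$\ell=12+4\ln(n\kappa),\quad R=10^{14}n\ell^4,\quad \delta=\frac1{400},\quad \eta=\frac{\delta^3}{8\ell},\quad \theta=\frac{\eta}{50R\ell},\quad T=\left\lceil\frac{1000\,\ell R^2}{\delta^3}\right\rceil. \tag{5}$$

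Occasionally the method needs a Hessian approximation. Take $h=\mu/(\sqrt nL_2)$ and let $G(x)$ be the symmetric part of the matrix with columns $(\nabla f(x+he_j)-\nabla f(x))/h$. This costs $n+1$ gradients, and $G(x)$ vanishes outside $F$. Each column has error at most $L_2h/2$, so the total error in the Frobenius norm is at most $\mu/2$. Hence

$$\tfrac12\nabla^2f(x)\preceq G(x)\preceq\tfrac32\nabla^2f(x). \tag{6}$$

Now let $x$ and $B$ be the current point and matrix, and let $H=B^{-1}$. Define

$$\gamma=\frac{\mu}{10\,\mathrm{tr}B},\qquad g(z)=\nabla f(x+z),\qquad \chi(z)=\left[\gamma^2+\|g(z)\|_H^2+(g(z)^Tz)^2\right]^{-1/2}. \tag{7}$$

Given two independent vectors $v_0,v\sim N(0,H)$, put

$$z(t)=v_0+tv,\qquad \tau(t)=t+\operatorname{arsinh}\frac{v^Tg(z(t))}{\gamma},\qquad 1\le t\le2. \tag{8}$$

By convexity $\tau$ is increasing. It rises quickly where the slope of $f$ along the segment changes by a large factor. The next procedure favors those places.

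**Procedure 2.1** *(Random bisection)*

Step 1. Let $m\ge0$ be the least integer with $2^m\ge2(L_2\|v\|/\mu+L_1\|v\|^2/\gamma)$. Set $J=[1,2]$.

Step 2. Repeat $m$ times: replace $J$ by one of its halves, chosen with probability proportional to the increase of $\tau$ on that half.

Step 3. Draw $t$ uniformly from $J$. Return $z=z(t)$, $Q=\tau(2)-\tau(1)$, and the difference quotient $q$ of $\tau$ over $J$.

One call of the following algorithm attempts to halve the gradient norm.

**Algorithm 2.1** *(Sparse variable metric method)*

Step 1. Given $x_0\ne x_*$, set $D=\|\nabla f(x_0)\|/\mu$, $B_0=D^{-2}I$ and $k:=0$.

Step 2. If $\|\nabla f(x_k)\|\le\frac12\|\nabla f(x_0)\|$, return $x_k$. Otherwise, if $k=T$, return $x_0$.

Step 3. With $x=x_k$ and $B=B_k$, draw $v_0$ and $v$. Make one of the following moves, each with probability $1/3$. A quantity that is not updated keeps its value.

(a) Draw $t$ uniformly from $[1,2]$, and let $z=z(t)$ and $g=g(z)$. If $g\neq0$ and $g^Tz\le-\delta\|g\|_H$, set

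$$x_{k+1}=x-\delta\frac{Hg}{\|g\|_H},\qquad B_{k+1}=\left(1+\frac{\delta^2}{2R^2}\right)B.$$

(b) Run Procedure 2.1 and set $x_{k+1}=x-\eta Q\chi(z)Hg(z)$.

(c) Run Procedure 2.1. With probability $\min\{1,\theta Q\}$, compute $G=G(x+z)$ and set

$$B_{k+1}=B+\min\left\{\frac{\chi(z)}q,\frac1{\mathrm{tr}(HG)}\right\}G.$$

Step 4. Increase $k$ by one and return to Step 2.

Every $B_k$ is positive definite and vanishes outside $F$. The matrix $H$ is never formed. A product with $H$ is computed by at most $n$ conjugate gradient steps, and $\mathrm{tr}(HG)$ by $n$ such products.

To sample from $N(0,H)$, let $B_{[j]}$ be the leading $j\times j$ block of $B$, and define

$$d_j=\frac{B_{[j]}^{-1}e_j}{(e_j^TB_{[j]}^{-1}e_j)^{1/2}},\qquad j=1,\dots,n, \tag{9}$$

padded with zeros. These vectors are $B$-orthonormal, so $\sum_jd_jd_j^T=H$. For independent standard normal $\zeta_j$, the sum $\sum_j\zeta_jd_j$ therefore has law $N(0,H)$, and it can be accumulated one term at a time. Thus all the linear algebra of an iteration takes $O(n^2|F|)$ operations and $O(|F|)$ storage.

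## 3. Convergence analysis

We follow the two quantities

$$V_k=\|x_k-x_*\|_{B_k}^2,\qquad W_k=\ln\det(D^2B_k).$$

Initially $V_0\le1$ and $W_0=0$. The aim is to show that $W_k$ becomes large before $V_k$ exceeds $R^2$. In Lemmas 3.1–3.5 the state $(x_k,B_k)$ is fixed, and expectations refer to one iteration.

**Lemma 3.1** Under Assumption 2.1, the following statements hold.

(i) $B_k\succeq B_0$, and the condition number of $B_k$ is at most $3\kappa$.

(ii) Given $v_0$ and $v$, the parameter $t$ chosen by Procedure 2.1 has density $q(t)/Q$, where $q(t)$ is the mean of $\tau'$ over the dyadic interval of length $2^{-m}$ containing $t$. Moreover, $q(t)\ge\tau'(t)/2$.

(iii) $EQ^2\le\ell^2$ and $Em=O(\Lambda)$.

*Proof.* The matrices $B_k$ increase with $k$. Each is a positive combination of $I$ and of matrices with spectrum in $[\mu/2,3L_1/2]$. This gives (i).

The probabilities in the bisection telescope, which gives the density in (ii). Put $p(t)=v^Tg(z(t))$, so that

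$$\tau'=1+\frac{p'}{\sqrt{\gamma^2+p^2}},\qquad \mu\|v\|^2\le p'\le L_1\|v\|^2.$$

The function $\ln p'$ is Lipschitz with constant $L_2\|v\|/\mu$, and $\ln\sqrt{\gamma^2+p^2}$ is Lipschitz with constant $Y=L_1\|v\|^2/\gamma$. By the choice of $m$, the derivative $\tau'$ varies by a factor of at most $e^{1/2}<2$ on each final interval. This proves (ii).

Next, $Q\le1+2\operatorname{arsinh}(Y/2)\le2\ln(e(1+Y))$. By (i),

$$EY=10\kappa\,\mathrm{tr}B\;\mathrm{tr}H\le30\kappa^2n^2.$$

Since $\ln^2$ is concave on $[e,\infty)$, we obtain $EQ^2\le4\ln^2(100\kappa^2n^2)\le\ell^2$. Also $E\|v\|\le\sqrt nD$ by (i), and Jensen's inequality gives $Em=O(\Lambda)$. □

For the next four lemmas, we use affine coordinates in which $x_k=0$ and $B_k=I$. The number $\gamma$ keeps its value, and $\chi$, $\tau$ and the moves are unaffected. Let $y$ denote the minimizer in these coordinates. Then $V_k=\|y\|^2$ and $\nabla^2f\succeq10\gamma I$. Define the following functions of $z$:

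$$u=\chi g,\qquad \beta=u^Tz,\qquad w=u+\beta z,\qquad A=\chi\nabla^2f,\qquad S=u^T(z-y).$$

By (7) and convexity,

$$\gamma^2\chi^2+\|u\|^2+\beta^2=1,\qquad A\succeq0,\qquad S\ge0. \tag{10}$$

Differentiating (7) gives $\nabla\chi=-\chi(Aw+\beta u)$. The Jacobian of $u$ is therefore

$$\nabla u=A-u(Aw+\beta u)^T. \tag{11}$$

It grows at most linearly in $z$, so Gaussian integration by parts is justified below.

For fixed $t$, the vector $z=z(t)$ has law $N(0,\sigma^2I)$, where $\sigma^2=1+t^2\in[2,5]$. For a function $X$ of $(t,v_0,v)$ we write

$$\langle X\rangle=\int_1^2EX\,dt.$$

In particular, $\langle\tau'\rangle=EQ\le\ell$. The first step is to show that the bisection sees curvature in all directions.

**Lemma 3.2** For each fixed $t$ and each value of $z=z(t)$,

$$25\,E[\tau'\mid z]\ge25+\max\{\mathrm{tr}A,\ w^TAw\}, \tag{12}$$

$$E[\min\{\tau',\mathrm{tr}A\}\mid z]\ge\mathrm{tr}A/400. \tag{13}$$

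*Proof.* All expectations in this proof are conditional on $z$. We can write $v=(t/\sigma^2)z+\xi$, where $\xi\sim N(0,\sigma^{-2}I)$ is independent of $z$ and $t/\sigma^2\in[2/5,1/2]$. By (10),

$$\tau'=1+\frac XN,\qquad X=v^TAv,\qquad N=\sqrt{\gamma^2\chi^2+(u^Tv)^2}\le1+|u^T\xi|.$$

The variance of $u^T\xi$ is at most $1/2$, so $EN^2\le4$. Moreover,

$$EX\ge\tfrac15\mathrm{tr}A+\tfrac4{25}z^TAz.$$

A normal variable $\zeta$ with any mean satisfies $E\zeta^4\le3(E\zeta^2)^2$. Since $X$ is a sum of squares of normal variables, the triangle inequality in $L^2$ gives $EX^2\le3(EX)^2$. Two applications of the Cauchy–Schwarz inequality yield

$$E\frac XN\ge\frac{(EX)^2}{E(XN)}\ge\frac{EX}{2\sqrt3}\ge\frac{\mathrm{tr}A+z^TAz}{25}.$$

By (10) we also have

$$w^TAw\le\left(\|u\|\sqrt{\mathrm{tr}A}+|\beta|\sqrt{z^TAz}\right)^2\le\mathrm{tr}A+z^TAz.$$

This proves (12).

By the Paley–Zygmund inequality, $X\ge\frac12EX\ge\mathrm{tr}A/10$ with probability at least $1/12$. The probability that $|u^T\xi|>2$ is less than $0.005$. Hence $\tau'\ge\mathrm{tr}A/30$ with probability at least $1/13$, and (13) follows. □

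The next lemma is the key estimate. It bounds the sampled curvature in the direction of the unknown minimizer by a multiple of $R$, where the obvious bound involves $R^2$.

**Lemma 3.3** If $\|y\|\le R$, then

$$\langle y^TAy\rangle\le27R\ell\left(\langle S\tau'\rangle+1\right). \tag{14}$$

*Proof.* Let $a=u^Ty=\beta-S$. By (10), $|a|\le R$ and $|a|\le S+1$. From (11),

$$y^T\nabla a=y^TAy-a\,w^TAy-\beta a^2.$$

Since $a\,w^TAy\le\frac12y^TAy+\frac12a^2w^TAw$, it follows that

$$y^TAy\le2y^T\nabla a+a^2(w^TAw+2). \tag{15}$$

We have $a^2\le R(S+1)$, and $S$ depends only on $z$. Therefore (12) gives

$$\langle a^2(w^TAw+2)\rangle\le25R\left(\langle S\tau'\rangle+\ell\right). \tag{16}$$

For the other term we may assume $y\ne0$. Let $\zeta=y^Tz/(\sigma\|y\|)$, which is standard normal. Integration by parts gives

$$E\,y^T\nabla a=\frac{\|y\|}{\sigma}E(a\zeta)\le\frac R{\sqrt2}\left(\ell E|a|+R\,E(|\zeta|-\ell)_+\right).$$

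Now $E(|\zeta|-\ell)_+\le e^{-\ell^2/2}$, and (5) implies $\ln R\le6\ell\le\ell^2/2$. Using $\tau'\ge1$, we get

$$2\langle y^T\nabla a\rangle\le\sqrt2R\left(\ell\langle S\tau'\rangle+\ell+1\right). \tag{17}$$

As $\ell\ge12$, inequalities (15)–(17) imply (14). □

Let $P_a$ be the probability that the test in move (a) succeeds, given that this move is chosen. If the test rarely succeeds, there must be curvature to collect.

**Lemma 3.4** If $P_a\le\delta$, then $\langle\mathrm{tr}A\rangle\ge10^{-6}/\ell$.

*Proof.* Integration by parts gives $E\,\mathrm{tr}\nabla u=E\beta/\sigma^2$. Taking the trace in (11), we obtain

$$\langle\beta(\sigma^{-2}+\|u\|^2)\rangle=\langle\mathrm{tr}A\rangle-\langle u^TAw\rangle. \tag{18}$$

We first bound the left-hand side from below. Fix $t$, let $b=g^Tz/\|g\|$, and let $\Phi$ be the standard normal distribution function. By convexity,

$$\{z':f(z')\le f(z)\}\subset\{z':g^Tz'\le g^Tz\}.$$

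Under $N(0,\sigma^2I)$, the right-hand set has measure $\Phi(b/\sigma)$. The measure of the left-hand set, as a function of the random point $z$, is uniform on $(0,1)$, because the law of $f(z)$ has no atoms. Consequently,

$$P(b\ge1)\ge1-\Phi(1/\sqrt2)>0.239.$$

Since $\|g\|\ge10\gamma\|z-y\|$, we also have

$$P(\|g\|<\gamma)\le P(|z_1-y_1|<0.1)<0.057.$$

If $b\ge1$ and $\|g\|\ge\gamma$, then $\beta\ge b/\sqrt{2+b^2}\ge1/\sqrt3$. Hence the positive part of $\beta$ satisfies $\langle\beta_+\rangle\ge0.1$.

When the test in (a) fails, $\beta\ge-\delta$, and in every case $\beta\ge-1$. Hence the negative part satisfies $\langle\beta_-\rangle\le\delta+P_a\le2\delta$. The factor $\sigma^{-2}+\|u\|^2$ lies in $[1/5,3/2]$, so the left-hand side of (18) is at least $0.02-3\delta>0.01$.

Put $\alpha=\langle\mathrm{tr}A\rangle$. By (12), both $\alpha$ and $\langle w^TAw\rangle$ are at most $25\ell$. As $u^TAu\le\mathrm{tr}A$, the right-hand side of (18) is at most $\alpha+\sqrt{25\ell\alpha}\le10\sqrt{\ell\alpha}$. Comparing the two bounds proves the lemma. □

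We now combine the three moves. Set $C=4\cdot10^{11}R\ell^3$.

**Lemma 3.5** We always have $0\le W_{k+1}-W_k\le1$. If $V_k\le R^2$, then

$$E(V_{k+1}-V_k)\le C\,E(W_{k+1}-W_k),\qquad E(W_{k+1}-W_k)\ge\frac{n\delta^3}{12R^2}. \tag{19}$$

*Proof.* *Move (a).* Suppose that the test succeeds, and let $\hat g=g/\|g\|$. Then $\hat g^Ty\le\hat g^Tz\le-\delta$, so $\|y+\delta\hat g\|^2\le V_k-\delta^2$. After the scaling of $B$, we have $V_{k+1}\le V_k-\delta^2/2$. The increase of $W$ is $n\ln(1+\delta^2/(2R^2))$, which lies in $[n\delta^2/(4R^2),1]$.

*Move (b).* Here $W$ is unchanged, and $y$ becomes $y+\eta Qu$. Lemma 3.1(ii) gives $E(QS)=\langle Sq\rangle\ge\frac12\langle S\tau'\rangle$. The expected change of $V$ is thus at most

$$2\eta E[Q(\beta-S)]+\eta^2EQ^2\le3\eta\ell-\eta\langle S\tau'\rangle. \tag{20}$$

*Move (c).* Let $U\succeq0$ be the matrix added to $B$, with $U=0$ if there is no update. When an update is made, (6) gives

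$$U\preceq\frac{3A}{2q},\qquad \min\left\{\frac{\mathrm{tr}A}{2q},1\right\}\le\mathrm{tr}U\le1.$$

The density of $t$ is $q/Q$, and the update has probability at most $\theta Q$. By Lemma 3.3, the expected change of $V$ is

$$E\,y^TUy\le\tfrac32\theta\langle y^TAy\rangle\le\eta\langle S\tau'\rangle+\eta. \tag{21}$$

The increase of $W$ is $\ln\det(I+U)$, which lies in $[\frac12\mathrm{tr}U,1]$. To bound it from below, retain only the event $\theta Q\le1$ and recall that $\int_1^2q\,dt=Q$. With Lemma 3.1 and (13), this gives

$$E\,\mathrm{tr}U\ge\theta\left\langle\min\{\tfrac12\mathrm{tr}A,\,q\}\right\rangle-\theta E\left[Q\,1_{\{\theta Q>1\}}\right]\ge\theta\left(\frac{\langle\mathrm{tr}A\rangle}{800}-\theta\ell^2\right). \tag{22}$$

The terms $\langle S\tau'\rangle$ in (20) and (21) cancel. Averaging over the moves, we find

$$E(V_{k+1}-V_k)\le\frac13\left(4\eta\ell-\frac{P_a\delta^2}2\right)=\frac{\delta^2}6(\delta-P_a). \tag{23}$$

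If $P_a>\delta$, this is negative, and move (a) alone gives the second inequality of (19).

If $P_a\le\delta$, then (22), Lemma 3.4 and $\theta\ell^3\le10^{-10}$ give $E\,\mathrm{tr}U\ge10^{-9}\theta/\ell$. Therefore

$$E(W_{k+1}-W_k)\ge\frac{10^{-9}\theta}{6\ell}=\frac{\delta^3}{6C}\ge\frac{n\delta^3}{12R^2}.$$

Together with (23), this proves (19). □

We return to the original coordinates.

**Theorem 3.1** Under Assumption 2.1, a call of Algorithm 2.1 from any $x_0\ne x_*$ returns, with probability at least $4/5$, a point whose gradient norm is at most $\frac12\|\nabla f(x_0)\|$.

*Proof.* Let the iteration continue until $k=T$ regardless of the gradient test. Let $\nu$ be the first $k$ at which $V_k>R^2$, or $W_k\ge8n\ell$, or $k=T$. Then $W_\nu\le9n\ell$. Summing (19) up to this bounded stopping time gives

$$EV_\nu\le1+9Cn\ell\le0.04R^2,\qquad E\nu\le\frac{108\,\ell R^2}{\delta^3}\le0.108\,T.$$

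By Markov's inequality, with probability at least $4/5$ we have both $V_\nu\le R^2$ and $\nu<T$. On that event $W_\nu\ge8n\ell$.

From (5) and $\ell\ge12$, we get $\ln(12\kappa^3R^2)\le58+2.75\ell\le8\ell$. Lemma 3.1(i) now shows that

$$\lambda_{\min}(D^2B_\nu)\ge\frac{e^{8\ell}}{3\kappa}\ge4\kappa^2R^2.$$

Hence $\|x_\nu-x_*\|\le D/(2\kappa)$, and $\|\nabla f(x_\nu)\|\le\mu D/2$. The test in Step 2 is therefore passed no later than iteration $\nu$. □

This leads to the main result. Square roots, logarithms and draws of scalar uniform or normal variables are counted as single operations.

**Theorem 3.2** Let Assumption 2.1 hold with an arbitrary pattern $F$, and let $0<\varepsilon<\|\nabla f(x_0)\|$. Call Algorithm 2.1 repeatedly, each time from the point last returned. In exact arithmetic, a point with $\|\nabla f(x)\|\le\varepsilon$ is found almost surely. The expected number of gradient evaluations is $O(\mathcal N)$, where

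$$\mathcal N=n^2\Lambda^{10}\left\lceil\log_2\frac{\|\nabla f(x_0)\|}\varepsilon\right\rceil.$$

The method stores $O(|F|)$ real numbers. The expected number of other operations is $O(n^2|F|\mathcal N)$ in general, and $O(|F|\mathcal N)$ if $F$ is chordal. All implied constants are absolute.

*Proof.* The gradient norm does not increase from one call to the next, so the same $\Lambda$ serves for all calls. By Theorem 3.1, each halving takes at most $5/4$ calls on average.

A call has at most $T=O(n^2\ell^9)$ iterations. An iteration uses $O(m+1)$ gradients, and $n+1$ more if $G$ is computed. Conditional on the past, the latter event has probability at most $\theta EQ\le\theta\ell\le1/n$. Thus an iteration costs $O(\Lambda)$ gradients in conditional expectation. Since $\ell=O(\Lambda)$, the evaluation bound follows.

The storage bound and the general operation count follow from the implementation in Section 2. If $F$ is chordal, order the variables so that the Cholesky factor of $B$ has no fill-in, and store this factor. A solve, a Gaussian sample or a rescaling then costs $O(|F|)$ operations. Computing $\mathrm{tr}(HG)$ and refactorizing cost $O(n|F|)$, and these are needed with probability at most $1/n$. □

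Strong convexity can be removed by regularization.

**Corollary 3.1** Suppose that Assumption 2.1 holds with $\mu=0$ instead of $\mu>0$, and that $f$ has a minimizer within a known distance $D$ of $x_0$. For any $\varepsilon>0$, a point with $f(x)-\min f\le\varepsilon$ can be found in exact arithmetic with $O(|F|)$ storage and an expected

$$O\left(n^2\ln^{11}\left(2+n+\frac{L_1D^2+L_2D^3}\varepsilon\right)\right)$$

gradient evaluations.

*Proof.* Apply Theorem 3.2 to $f(x)+\varepsilon\|x-x_0\|^2/(2D^2)$, with gradient tolerance $\varepsilon/D$. This function has the same pattern, and its initial gradient norm is at most $L_1D$. Its minimum is at most $\min f+\varepsilon/2$, and the point found is within $\varepsilon/2$ of that minimum in value. □

## 4. A completion method for nonsmooth functions

Without smoothness, the approximation (6) is unavailable. The completion used by Yamashita (2008) and Cheng *et al.* (2012) can take its place, at the cost of a larger power of $n$.

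**Assumption 4.1** The function $f$ is convex on $R^n$, satisfies (2), and has a known Lipschitz constant $L_0$. It has a minimizer $x_*$ with $\|x_*\|\le D$, where $D$ is known. An evaluation returns a function value and a subgradient. The tolerance satisfies $0<\varepsilon\le L_0D$.

We add $2L_0\sum_i(|x_i|-D)_+$ to $f$ and keep the name $f$. This preserves (2) and the minimum value $f_*$, and an $\varepsilon$-minimizer of the new function is one of the old. The Lipschitz constant is now at most $3\sqrt nL_0$.

Write $K(\lambda)=\{x:f(x)\le\lambda\}$ and $\lambda_0=f(0)+L_0D$. Then $\lambda_0-f_*\le2L_0D$, and hence $K(\lambda_0)\subset[-2D,2D]^n$.

We use the following result of Grone *et al.* (1984). For $H\succ0$, the positive definite matrices agreeing with $H$ on $F$ include a unique matrix $\mathcal C(H)$ of largest determinant, and its inverse vanishes outside $F$. In particular, $\det\mathcal C(H)\ge\det H$.

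Yamashita's analysis uses the fact that completion preserves $\mathrm{tr}(GH)$ whenever $G$ has the pattern $F$. The next lemma is the nonlinear form of this fact. Its proof is the usual Gaussian differentiation identity; see Opper and Archambeau (2009).

**Lemma 4.1** For each $c\in R^n$, the mean of $f$ is the same under $N(c,H)$ and $N(c,\mathcal C(H))$.

*Proof.* Convolution preserves (2) and approximates $f$ uniformly. We may therefore suppose that $f$ is smooth with bounded Hessian. Let $\xi_t\sim N(c,(1-t)H+t\,\mathcal C(H))$. Then

$$\frac d{dt}Ef(\xi_t)=\tfrac12\mathrm{tr}\left[(\mathcal C(H)-H)\,E\nabla^2f(\xi_t)\right]=0,$$

because the first factor vanishes on $F$ and the second vanishes outside $F$. □

For $\lambda>f_*$, we say that $H$ *fits* $\lambda$ if the mean of $f$ under some $N(c,H)$ is at most $f_*+2(\lambda-f_*)$. The center $c$ is used only in the analysis. Put

$$\Lambda_0=\ln\frac{6nL_0D}\varepsilon,\quad r=\sqrt{2\Lambda_0},\quad \bar m=\lceil100n\ln(2nr)\rceil,\quad \bar\omega=1+2r\bar m,\quad \rho=4\sqrt n\,\bar\omega.$$

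**Lemma 4.2** Let $\Delta=\lambda-f_*>0$.

(i) If $H$ fits $\lambda$, then $K(\lambda)$ contains a ball of radius $1/16$ in the norm $\|\cdot\|_{H^{-1}}$.

(ii) If $H$ fits $\lambda$ and $0<\alpha\le1$, then $\alpha^2H$ fits every $\lambda'\ge f_*+\alpha\Delta$.

(iii) Suppose that $f_*+\varepsilon\le\lambda\le\lambda_0$, that $H/\omega^2$ fits $\lambda$ with $\omega>0$, and that $s$ is the difference of two points of $K(\lambda)$. Then $\mathcal C(H+ss^T)/(\omega+2r)^2$ fits $\lambda$.

*Proof.* (i) By Markov's inequality, the complement of $K(f_*+16\Delta)$ has probability at most $1/8$ under $N(c,H)$. If this closed convex set missed a point of the unit ball about $c$, a separating hyperplane would give the complement probability at least $1-\Phi(1)>1/8$. So the set contains that ball. Contract it toward $x_*$ by the factor $1/16$.

(ii) Contract the Gaussian vector toward $x_*$ by the factor $\alpha$ and use convexity.

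(iii) Let $c'$ be the midpoint of the two points, and let $\zeta$ be standard normal. The point $c'+\zeta s/(2r)$ lies in $K(\lambda)$ when $|\zeta|\le r$. Since $\|s\|\le4\sqrt nD$ and $r\ge1$,

$$Ef\left(c'+\frac{\zeta s}{2r}\right)\le\lambda+6nL_0D\,E(|\zeta|-r)_+\le\lambda+\varepsilon\le f_*+2\Delta.$$

Take a convex combination of this vector, with weight $2r/(\omega+2r)$, and an independent Gaussian vector showing that $H/\omega^2$ fits $\lambda$. The combination is Gaussian with covariance $(H+ss^T)/(\omega+2r)^2$, which therefore fits $\lambda$. Completion commutes with positive scaling, so Lemma 4.1 finishes the proof. □

Long chords of $K(\lambda)$ will be found by the switching subgradient method of Polyak (1967).

**Procedure 4.1** The input is a level $\lambda$, a starting point $x\in K(\lambda)$, a matrix $H_0\succ0$ and a convex function $\varphi$. Make $\lceil(64\rho)^2\rceil+1$ steps

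$$x:=x-\frac{H_0a}{64\|a\|_{H_0}}.$$

Here $a$ is a subgradient of $f$ at $x$ if $f(x)>\lambda$, and a subgradient of $\varphi$ otherwise. Stop early if $a=0$. Among the evaluated points in $K(\lambda)$, return one with the least value of $\varphi$.

**Lemma 4.3** Suppose that $H_0$ fits $\lambda$ and that $K=K(\lambda)$ has diameter at most $\rho$ in the norm $\|\cdot\|_{H_0^{-1}}$. Then the point returned by Procedure 4.1 satisfies

$$\varphi(x)\le\min_K\varphi+\tfrac14\left(\max_K\varphi-\min_K\varphi\right). \tag{24}$$

*Proof.* Contract $K$ by the factor $1/4$ toward a minimizer of $\varphi$ on $K$. The resulting set $K'\subset K$ consists of points satisfying (24). By Lemma 4.2(i), it contains a ball of radius $1/64$, with center $c$, say.

Suppose that no evaluated point of $K$ satisfies (24). At every step we then have $a^T(x'-x)<0$ for all $x'\in K'$. Thus $a\ne0$ and $a^T(x-c)\ge\|a\|_{H_0}/64$. Each step therefore decreases $\|x-c\|^2_{H_0^{-1}}$ by at least $64^{-2}$. This is impossible, as the initial value is at most $\rho^2$. □

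The algorithm below enlarges $H$ along chords and completes it after each update. The use of a determinant to count such enlargements is classical in the rounding of convex bodies (Khachiyan, 1996; Awerbuch and Kleinberg, 2008). Lemma 4.1 is what allows the inverse to remain sparse.

**Algorithm 4.1** *(Completion method)*

Step 1. Set $x=0$, $\lambda=\lambda_0$ and $H_0=(D/(3n))^2I$.

Step 2. Replace $x$ by the output of Procedure 4.1 with $\varphi=f$. If $\lambda-f(x)\le\varepsilon$, stop. Otherwise set $H:=H_0$.

Step 3. Let $B=H^{-1}$. For $j=1,\dots,n$, take $d_j$ from (9) and put $\varphi_j(x')=d_j^TBx'$. Apply Procedure 4.1, with inputs $\lambda$, $x$ and $H_0$, to $\varphi_j$ and to $-\varphi_j$. Let $s$ be the difference of the outputs. As soon as $\|s\|_B\ge1$, set $H:=\mathcal C(H+ss^T)$ and begin Step 3 again.

Step 4. Set $\lambda:=(\lambda+f(x))/2$ and $H_0:=H/(2\bar\omega)^2$. Return to Step 2.

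**Theorem 4.1** Let Assumption 4.1 hold with an arbitrary pattern $F$, and let the arithmetic and the completions be exact. Algorithm 4.1 stops at a point with $f(x)-f_*\le\varepsilon$ after $O(n^5\Lambda_0^5)$ evaluations. Outside the computation of the completions, it stores $O(|F|)$ real numbers. If $F$ is chordal, this storage bound includes the completions.

*Proof.* We show by induction that, on entry to Step 2, we have $x\in K(\lambda)$, $f_*<\lambda\le\lambda_0$, and the hypotheses of Lemma 4.3. Initially, the mean of $f$ under $N(0,H_0)$ is at most $f(0)+L_0D=\lambda_0$. The diameter is at most $12n^{3/2}\le\rho$. So the claim holds at the start.

Consider one pass, with $\Delta=\lambda-f_*$. Step 2 gives $f(x)-f_*\le\Delta/4$. If the algorithm stops, then $3\Delta/4\le\varepsilon$, and $x$ has the required accuracy. Otherwise $\Delta>\varepsilon$.

Suppose that $m$ updates have been made in Step 3. By Lemma 4.2(iii), $H/\omega^2$ fits $\lambda$ with $\omega=1+2rm$. Lemma 4.2(i) and the diameter bound imply $H\preceq(8\omega\rho)^2H_0$. On the other hand, each update at least doubles the determinant, since

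$$\det\mathcal C(H+ss^T)\ge(1+\|s\|_B^2)\det H.$$

Thus $2^m\le(8\omega\rho)^{2n}$. For $X=2nr\ge3.78$, we have $\bar\omega\le39X^2$ and $8\bar\omega\rho=32\sqrt n\,\bar\omega^2\le X^{13}$. Since $2^{\bar m}>X^{26n}$, the number of updates never reaches $\bar m$.

When Step 3 ends, each of its last $n$ chords satisfies $|\varphi_j(s)|\le\|s\|_B<1$. By Lemma 4.3, $|\varphi_j(s)|$ is at least half the range of $\varphi_j$ on $K(\lambda)$. Each range is therefore at most $2$. As the $d_j$ are $B$-orthonormal, $K(\lambda)$ has diameter at most $2\sqrt n$ in the norm $\|\cdot\|_B$.

Step 4 replaces $\Delta$ by a number in $[\Delta/2,5\Delta/8]$, and $x$ belongs to the new level set. Lemma 4.2(ii), with $\alpha=\omega/(2\bar\omega)$, shows that the new $H_0$ fits the new level. The new diameter is at most $2\sqrt n\cdot2\bar\omega=\rho$. This completes the induction.

The algorithm stops at the latest when $\Delta\le\varepsilon$, so there are $O(\Lambda_0)$ passes. Each uses $O(n\bar m\rho^2)=O(n^2r^2\bar m^3)$ evaluations. Since $r^2=2\Lambda_0$ and $\bar m=O(n\Lambda_0)$, the evaluation bound follows.

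It suffices to store a few vectors, the entries of $H$ on $F$, and the sparse inverses of $H$ and $H_0$. Products with $H_0$ and the vectors $d_j$ are computed as in Section 2. For chordal $F$, the inverse of the completion is obtained from the entries on $F$, one clique at a time, by the explicit formula used in Yamashita (2008). This needs $O(|F|)$ storage. □

## 5. Conclusions and discussion

In exact arithmetic, a metric with the pattern of the Hessian is enough to make the cost of convex minimization only polylogarithmic in the conditioning. Under Assumption 2.1, the expected evaluation count of Algorithm 2.1 matches that of the ellipsoid method up to logarithmic factors, while the storage falls from order $n^2$ to order $|F|$. With a bounded number of nonzeros per row, as on two- and three-dimensional grids, the storage is linear in $n$. Under Assumption 4.1, exact maximum-determinant completions give a deterministic polynomial bound without smoothness.

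These are complexity results, and no numerical experiments were made. The constants in (5) are far too large for direct use. The bound of Theorem 3.2 improves on that of accelerated gradient methods only when $\kappa$ exceeds roughly $n^4$. Rounding errors have not been analyzed. Our methods also differ from MCQN and from the variant of Cheng *et al.* (2012), and we make no claim about the global convergence of those two methods.

Two questions remain. One is whether the exponent $2$ can be reached for nonsmooth functions with $O(|F|)$ storage. The other is whether, for every pattern, it can be lowered toward the exponent $1$ of dense cutting-plane methods.
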